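# The sharp constant and the sharp range for prediction strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction strength chooses the number of clusters by asking how well a clustering of one half of the data predicts a clustering of the other half. For $k$-means applied to $k_0$ separated uniform balls in $\mathbf R^d$, Tibshirani, Walther, Botstein and Brown gave the asymptotic bound $2/3$ for $k_0<k\le M$. We show that, for all but finitely many pairs $(d,k_0)$, the largest expected prediction strength in this range converges to $1/2+\psi'(d/2)/(\pi^2k_0)$, where $\psi'$ is the trigamma function. With $n$ observations this holds whenever $n/2-M\gg n^{1/(d+1)}$, and it fails when $n/2-M\ll n^{1/(d+1)}$. For the remaining pairs we obtain the same limit when $M\le 2k_0$, and the bound $5/6$ over the whole range. A main step is to show that no cell of an optimal partition of a ball into three or more clusters holds half of its volume.

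## 1 Introduction

A clustering is more credible if it can be reproduced on fresh data. Tibshirani, Walther, Botstein & Brown (2001) turned this principle into a statistic, the prediction strength $\mathrm{ps}(k)$; see also Tibshirani & Walther (2005). They estimate the number of clusters by the largest $k\le M$ for which $\mathrm{ps}(k)$ exceeds a threshold. Their Theorem 1 concerns $k_0$ unit balls with centers at least 4 apart. It states that $\mathrm{ps}(k_0)=1+o_p(1)$, and that $\mathrm{ps}(k)\le 2/3+o_p(1)$ for $k_0<k\le M$. The proof is written for a ball that receives exactly two centroids. The authors remark that $M$ may grow with $n$, but give no rate.

Later theory has explained where the drop comes from. Ben-David et al. (2006, 2007) related the instability of $k$-means to symmetry and to multiple population optima, while Shamir & Tishby (2008) found the limiting fluctuations when the optimum is unique. Von Luxburg (2010) surveys this work, and Fu & Perry (2017) analyze a different form of cross-validation. These results keep $k$ fixed. They do not determine how far prediction strength drops, or over what range of $k$ it stays down.

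This paper addresses both questions. For all but finitely many $(d,k_0)$, the exact replacement for $2/3$ is

$$\gamma=\frac12+\frac{\psi'(d/2)}{\pi^2k_0}=\frac12+\frac{4}{\pi^2k_0}\sum_{i\ge0}\frac1{(d+2i)^2}. \tag{1}$$

This number equals $2/3$ for a single disc and is smaller in every other case. The bound holds for all $k>k_0$ until $n/2-k$ is of order $n^{1/(d+1)}$, and no further.

Two qualifications are needed. First, the theorem is about expectations, which is also what the original argument computes. It gives convergence in probability for averages over independent pairs of samples. For averages over splits of the same data, we show that the bound $2/3+o_p(1)$ is false, as is any such bound below 1. Second, we have not computed the finite set of possibly exceptional pairs. For these pairs and fixed $k>2k_0$ we prove only the bound $5/6$.

Section 2 fixes the model and notation. Section 3 reduces the problem to randomly rotated partitions of a ball, and Section 4 bounds the cells of the optimal partitions. In Section 5 we let $k$ grow with the sample size, and in Section 6 we give the bounds needed for fixed $k$. Section 7 states and proves the main theorem and draws its consequences for estimating $k_0$.

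## 2 Prediction strength for a mixture of balls

Let $F$ be the equal mixture of the uniform distributions on $k_0\ge1$ unit balls in $\mathbf R^d$, $d\ge2$, whose centers are at least 4 apart. The training and test sets are independent samples of size $m=n/2$ from $F$. We keep $F$ fixed as $m\to\infty$. Each sample is divided into $k<m$ clusters by globally minimizing the within-cluster sum of squares. The minimizer is almost surely unique.

The *score* of a test cluster is the proportion of its pairs of distinct points that have the same nearest training centroid. Singletons have no pairs and are not scored. The prediction strength $\mathrm{ps}(k)$ is the smallest score. Averaging over random splits does not change its expectation.

We write $B(z,r)$ for a Euclidean ball, and $c,C$ for positive constants that may change from line to line. The *cells* of a finite set $Q$ are its Voronoi cells. If $Q$ minimizes $\int\mathrm{dist}(x,Q)^2d\nu$ among sets of its size, then each of its points is the mean of its cell. For distinct $q,q'\in Q$, with $A$ the cell of $q$, and for any $z$, we then have

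$$\int\big(\mathrm{dist}(x,Q)^2-|x-z|^2\big)_+\,d\nu\le\nu(A)\,|q-q'|^2. \tag{2}$$

Indeed, deleting $q$ costs at most the right side, and inserting $z$ afterwards gains at least the left side. Such exchanges are standard in quantization (Gruber 2004, Graf et al. 2012).

We also use a theorem of Ranga Rao (1962): weak convergence to a probability measure with a density is uniform over convex sets. In particular, this applies to empirical measures.

## 3 Reduction to random rotations

Call a partition *pure* if each cluster lies in one ball. Zhang & Amini (2021) give general conditions under which overfitted $k$-means refines the true groups. We need this at separation 4, for all $k$ at once.

**Lemma 1** *With probability tending to one, the $k$-means partition of the sample is pure for every $k_0\le k\le m$.*

**Proof:** Put $\sigma^2=1/(d+2)$, and in each ball take the sample mean as origin. Each ball holds $(1+o_p(1))m/k_0$ points. They have norms at most $1+o_p(1)$, covariance $\sigma^2I+o_p(1)$, and total variance $v=1-2\sigma^2+o_p(1)$. The error terms below do not depend on the partition.

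Given an impure partition, cut each cluster into pieces according to the balls. Call one largest piece of each cluster major, and the others minor. Suppose a cluster of size $N$ has pieces of sizes $N_1\ge N_2\ge\cdots$. Their means are at least 2 apart, so cutting saves at least

$$\frac4N\sum_{r<s}N_rN_s\ge2(N-N_1).$$

This is 2 for each minor point. We now return to $k$ clusters at a smaller cost.

Consider a ball in which a fraction $\omega>0$ of the points is minor. Divide all sums by the number of points in that ball. Let $t$ be the sum of $|x|^2$ over its minor points, so that $t\le\omega(1+o_p(1))$. Only a fraction $\sigma^2/4$ of the ball lies beyond a certain radius less than 1. Hence there is a constant $\eta\in(0,\sigma^2/2)$ such that, with probability tending to one, $t\le\omega-2\eta$ whenever $\omega\ge\sigma^2/2$.

If $\omega\le\sigma^2-\eta$, assign each minor point to the nearest mean of a major piece in this ball. Let these pieces have masses $a_j$ and means $c_j$. The sum of the minor points is $S=-\sum a_jc_j$. Also $|S|^2\le\omega t$ and $\sum a_j|c_j|^2\le v-t$. Bounding the minimum over $j$ by the $a_j$-weighted average, the cost is at most

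$$t+\frac{\omega(v-t)+2|S|^2}{1-\omega}\le\frac{t+\omega v}{1-\omega}\le\omega\,\frac{2-2\sigma^2+o_p(1)}{1-\sigma^2+\eta}<2\omega .$$

If $\omega>\sigma^2-\eta$, pool the minor points into one extra cluster, at cost at most $t$. After all balls have been treated, compensate for each extra cluster by merging two clusters that lie in a common ball. This is possible because $k\ge k_0$. A merge costs at most the largest eigenvalue of that ball's covariance, which is $\sigma^2+o_p(1)$. The total charge is at most $\omega-2\eta+\sigma^2+o_p(1)<2\omega$.

Thus an impure partition is not optimal. $\square$

We may therefore work with the best pure partition. Every point of a ball is then nearest to a centroid in the same ball. Rotating the sample in each ball about its center preserves the law of the sample and rotates the centroids.

Let $\mu$ be uniform on $B(0,1)$, and let $V_\ell$ be the minimum of $\int\mathrm{dist}(x,Q)^2d\mu$ over $\ell$-point sets. Call the minimizers *optimal sets*. For each $\ell$ they form a compact family, and their cells have positive mass (Graf & Luschgy 2000, Section 4). Covering and volume bounds give

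$$c\,\ell^{-2/d}\le V_\ell\le9\,\ell^{-2/d}. \tag{3}$$

An *optimal configuration* is a list of $k_0$ optimal sets whose sizes $\ell_i\ge1$ minimize $\sum V_{\ell_i}$ subject to $\sum\ell_i=k$.

With $A$ ranging over the cells of $P$ and $A'$ over those of $Q$, define

$$Y(P,Q)=\min_A\sum_{A'}\frac{\mu(A\cap A')^2}{\mu(A)^2},\qquad s(A,Q)=\max_{A'}\frac{\mu(A\cap A')}{\mu(A)} .$$

For each cell $A$ of $P$,

$$Y(P,Q)\le\tfrac12+2\big(s(A,Q)-\tfrac12\big)_+^2 . \tag{4}$$

Now fix $k>k_0$, and pass to a subsequence along which the centroids converge in law. The empirical cost converges uniformly, as in Pollard (1981), so the limit is a random optimal configuration. Uniform convergence over convex sets then gives

$$E\,\mathrm{ps}(k)\to E\min_{i\le k_0}Y(P_i,R_iQ_i). \tag{5}$$

Here $(P_i)$ and $(Q_i)$ are independent optimal configurations with the same law, and this law is invariant under permutations of the balls. The $R_i$ are further independent rotations, uniform on $SO(d)$. Below, $R$ denotes one such rotation. We never assume that optimal sets are unique up to rotation.

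## 4 Optimal clusterings of a ball

If an optimal set has points $c_j$ and cell masses $b_j$, then $\sum b_jc_j=0$ and

$$G_\ell:=V_1-V_\ell=\sum b_j|c_j|^2 .$$

Put $g=(\int|x_1|\,d\mu)^2$. The measure $\mu$ is the projection of the uniform law on $S^{d+1}\subset\mathbf R^{d+2}$. Writing a standard normal vector in polar form and applying Cauchy–Schwarz shows that

$$2/\pi\le(d+2)g\le1 .$$

**Lemma 2** *Let $J(b)=b^{1/2}(1-b)^{3/2}$. A set with $\mu$-mass $b$ and mean $q$ satisfies $b|q|^2\le2gJ(b)$. Consequently $G_\ell\le2g\sqrt\ell$ and $G_\ell\le(\ell-1)g$. The last bound is an equality exactly when $\ell\le2$, and optimal two-point sets cut the ball in half.*

**Proof:** Let $f(t)\propto(1-t^2)^{(d-1)/2}$ be the density of $x_1$, and let $r$ be its upper $b$-quantile. Caps maximize the first moment, so

$$b|q|\le I(b):=\int_r^1tf(t)\,dt=\frac{f(r)(1-r^2)}{d+1}.$$

The function $I$ is symmetric about $1/2$, with $I(1/2)=\sqrt g/2$, $I'=r$ and $I''=-1/f(r)$. Put $\kappa=(d+1)/3$ and $y=r^2$. Then $(I^{4/3})''$ is a positive constant times $(1-y)^{-\kappa}((\kappa+1)y-1)$. The derivative of this expression in $y$ is $(1-y)^{-\kappa-1}(1+(\kappa^2-1)y)>0$.

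Hence $H(b)=I(b)^{4/3}-4b(1-b)I(1/2)^{4/3}$ has a strictly concave derivative on $(0,1/2)$. Since $H(0)=H(1/2)=H'(1/2)=0$, this derivative is first negative and then positive. So $H\le0$, which is the first assertion.

The rest follows from $J(b)\le\sqrt b$ and $2J(b)\le1-b$. For $0<b<1$ the latter is an equality only at $b=1/2$, and two half-balls attain $g$. $\square$

Almost any rotation would reproduce a very large central cell. The next lemma excludes such cells without identifying the optimal sets.

**Lemma 3** *For all $d\ge2$ and $\ell\ge3$, every cell of an optimal $\ell$-point set has mass less than $1/2$.*

**Proof:** Put $\Gamma=G_\ell/g$. We first bound $\Gamma$ from below by trial partitions. A wedge of angle $2\pi b$ in the first two coordinates contributes $\sin^2(\pi b)/(4b)$. Equal wedges give

$$\Gamma\ge27/16\quad(\ell\ge3),\qquad\Gamma\ge2\quad(\ell\ge4). \tag{6}$$

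If $d\ge3$, halving a wedge along $x_3=0$ adds $b$. For $\ell=4$, take wedges of masses $0.4,0.3,0.3$ and halve the first. For $\ell=5$ or $6$, take three equal wedges and halve two or three of them. So for $d\ge3$,

$$\Gamma\ge2.05\quad(\ell=4),\qquad\Gamma\ge2.35\quad(\ell=5),\qquad\Gamma\ge2.68\quad(\ell\ge6). \tag{7}$$

Next we prove an inequality of Saint-Venant type. If $\varphi\ge0$ is Lipschitz and $\mu(\varphi>0)\le\beta\le1/2$, then

$$4\Big(\int\varphi\,d\mu\Big)^2\le2\beta\tau g\int\big(|\nabla\varphi|^2-\langle x,\nabla\varphi\rangle^2\big)d\mu,\qquad\tau=2.381+\frac2{d+1}. \tag{8}$$

The integral on the right is the Dirichlet integral of the lift of $\varphi$ to $S^{d+1}$. Rearranging a Lipschitz function on a sphere so that its level sets are concentric caps does not increase this integral (Sperner 1973). So we may take $\varphi$ to be a nonincreasing function of the cap mass $u$, vanishing for $u\ge\beta$.

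Let $p(u)$ be the boundary measure of a cap of mass $u$. The two integrals in (8) become $\int u|\varphi'|\,du$ and $\int p^2\varphi'^2du$. By Cauchy–Schwarz, the largest ratio of the square of the first to the second is

$$T(\beta)=\int_0^\beta(u/p(u))^2du .$$

At angular radius $\theta$ we have $p'(u)=d\cot\theta$. Thus $p$ is concave, $u/p(u)$ increases, and $T(\beta)\le2\beta T(1/2)$.

To bound $T(1/2)$, extend a function supported on $\{x_1\ge0\}$ to an odd function, pair it with $\mathrm{sign}(x_1)$, and expand in spherical harmonics. The sign function has squared norm $w=(d+2)g$ in degree one, where the Laplace eigenvalue is $d+1$. The remainder lies in odd degrees, with eigenvalues at least $3(d+3)$. Cauchy–Schwarz gives

$$2T(1/2)\le\frac w{d+1}+\frac{1-w}{3(d+3)} .$$

As $w\ge2/\pi$, we get $4T(1/2)/g\le2+\frac2{d+1}+\frac23(\frac\pi2-1)\le\tau$. This proves (8).

Suppose now that the cell of a point $c_0\in Q$ has mass $a=1-\beta\ge1/2$. Put $\Theta=\Gamma+|c_0|^2/g$ and

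$$\varphi(x)=\tfrac12\big(|x-c_0|^2-\mathrm{dist}(x,Q)^2\big).$$

On the cell of $c_j$, this function has gradient $c_j-c_0$ and mean $|c_j-c_0|^2/2$. Therefore

$$2\int\varphi\,d\mu=\int|\nabla\varphi|^2d\mu=g\Theta,\qquad\int\langle x,\nabla\varphi\rangle\,d\mu=g\Gamma .$$

The last identity gives $\int\langle x,\nabla\varphi\rangle^2d\mu\ge g^2\Gamma^2/\beta$, so (8) yields $\Theta^2\le2\beta\tau(\Theta-g\Gamma^2/\beta)$. In particular $\Theta\le2\beta\tau$, and dividing by $\Theta$ gives

$$\Gamma\le\Theta\le2\beta\tau-g\Gamma^2/\beta\le2\beta(\tau-2g\Gamma^2). \tag{9}$$

If $d=2$ and $\ell\ge4$, the right side is at most $3.05-4/\pi<2$, contradicting (6). In general (6) gives $2g\Gamma^2\ge3.6/(d+2)\ge2/(d+1)$, so $\Theta\le4.762\beta\le2.381$. By (7), this excludes $\ell\ge6$.

Finally, $J$ is concave on $[0,1/2]$ and increasing on $[0,1/4]$. Lemma 2, applied to the other cells, gives

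$$\Gamma\le a(\Theta-\Gamma)+2(\ell-1)J\Big(\frac1{2\ell-2}\Big).$$

Since $a\Theta\le4.762\,a\beta\le1.191$ and $1+a\ge3/2$, it follows that $\Gamma$ is at most $1.67$, $2.04$ and $2.34$ for $\ell=3,4,5$ respectively. This contradicts (6) or (7). $\square$

## 5 Effects of a large number of clusters

We first take $k\to\infty$ with $k/m\to0$, and put $h=k^{-1/d}$. Say that $Q$ is *$L$-dense at $z$* if every point of $B(z,Lh)$ is within $C_1h$ of $Q$, where $C_1$ is the constant in the next lemma.

**Lemma 4** *There are $c_1,C_1>0$ such that the following holds for every fixed $L$ and every fixed interior point $z$ of a ball. With probability tending to one, the $k$-means centroids are $L$-dense at $z$, and the cell containing $z$ lies in $B(z,C_1h)$ and has volume at least $c_1h^d$. The same is true of all optimal $k$-point sets for $\mu$, once $k$ is large.*

**Proof:** Let $\nu$ be the empirical measure and $Q$ its centroids. Since $mh^d\to\infty$, Ranga Rao's theorem applied after rescaling gives, for each fixed $K$,

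$$\sup\{|\nu(U)-F(U)|:\ U\subset B(z,Kh)\text{ convex}\}=o_p(h^d). \tag{10}$$

At least $k/2$ cells have mass at most $2/k$, and two of their centroids are within $Ch$. By (2), no insertion gains more than $Ch^{d+2}$. If $y\in B(z,Lh)$ is at distance at least $3Kh$ from $Q$, then inserting $y$ gains at least

$$3K^2h^2\nu(B(y,Kh))\ge cK^{d+2}h^{d+2}.$$

This is impossible for a large constant $K$ that is independent of $z$ and $L$.

Take $C_1=6K$. We may assume $L>3C_1$. By convexity, the cell $A$ containing $z$ lies in $B(z,C_1h)$. Another centroid lies within $Ch$ of its own.

Now take a grid of cubes of side $\delta h$ inside the balls. There are at least $c\delta^{-d}k$ cubes, and at most $Ck$ come within $2\sqrt d\,\delta h$ of $Q$. By Chebyshev's inequality, all but a fraction $o_p(1)$ of them carry at least half their $F$-mass. For a small constant $\delta$, some insertion therefore gains at least $ch^{d+2}$. Then (2) gives $\nu(A)\ge ch^d$, and (10) gives the volume bound.

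For optimal sets, use the same argument with $\nu=F=\mu$. $\square$

Near a small cell, a small rotation acts like a translation in $d-1$ directions. Some such translation must spread the cell over at least $d$ training cells. We measure distance on $SO(d)$ by the operator norm.

**Lemma 5** *Given $c_1,C_1$, there are $L,\Lambda\ge1$ such that the following holds for each $z$ with $\rho=|z|\in(0,1/2]$ and all small $h$. Let $A\subset B(z,C_1h)$ be convex with volume at least $c_1h^d$, and let $Q$ be finite. Then $R\mapsto s(A,RQ)$ is $(\Lambda\rho/h)$-Lipschitz. If $R_0Q$ is $L$-dense at $z$, then $s(A,R_1Q)\le1/d$ for some $R_1$ within $\Lambda h/\rho$ of $R_0$.*

**Proof:** The convex sets $R^{-1}A$ and $R'^{-1}A$ are at Hausdorff distance at most $2\rho\|R-R'\|$. Their symmetric difference thus has volume at most $Ch^{d-1}\rho\|R-R'\|$. This proves the first claim.

Put $K=2C_1+2$ and $L=K\sqrt d+C_1+1$. For $v$ in the cube $[-K,K]^{d-1}\subset z^\perp$, let

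$$T_v=\exp\big(h\rho^{-2}(vz^T-zv^T)\big).$$

Then $\|T_v-I\|\le h|v|/\rho$, and $T_vA\subset B(z+hv,(C_1+1)h)$ for small $h$. For each cell $A'$ of $R_0Q$, consider the open set

$$U_{A'}=\{v:\ \mu(T_vA\cap A')>\mu(A)/d\}.$$

If $v\in U_{A'}$, the point of $R_0Q$ defining $A'$ is within $(2C_1+1)h$ of $z+hv$. So $U_{A'}$ has diameter less than $2K$. Also, no $v$ belongs to $d$ of these sets.

Lebesgue's covering theorem says that if finitely many open sets cover a $(d-1)$-cube and none meets two opposite faces, then some point lies in $d$ of them (Hurewicz & Wallman 1941). Hence some $v$ lies in no $U_{A'}$. Take $R_1=T_v^{-1}R_0$. $\square$

**Proposition 1** *If $k\to\infty$ and $k/m\to0$, then $\mathrm{ps}(k)\le1/d+o_p(1)$.*

**Proof:** We adapt the usual proof that a porous set has small measure. Center the first ball at the origin. By Section 3, we may replace its training centroids $Q$ by $RQ$.

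Fix $\varepsilon\in(0,1)$ and an integer $N$, and put $\eta=\varepsilon/\Lambda^2$. Choose points $z_1,\dots,z_N$ with norms $\rho_i=(\eta/4)^{N-i}/2$. Let $A_i$ be the test cell containing $z_i$, and let $r_i=\Lambda h/\rho_i$, so that $r_{i+1}=\eta r_i/4$. Condition on the samples, and assume that the $A_i$ satisfy the conclusion of Lemma 4.

Let $\mathcal G$ be the set of rotations for which $RQ$ is $L$-dense at $z_i$ and $s(A_i,RQ)>1/d+\varepsilon$ for every $i$. Write $\mathcal G(r)$ for its $r$-neighborhood and $|\cdot|$ for Haar probability. By Lemma 5, each point of $\mathcal G$ is within $r_i$ of the center of a ball of radius $\eta r_i$ that misses $\mathcal G$.

Take a maximal $4r_i$-separated subset of $\mathcal G$. The balls of radius $6r_i$ about its points cover $\mathcal G(2r_i)$. Those of radius $2r_i$ are disjoint, and each contains a ball of radius $\eta r_i/2$ that misses $\mathcal G(\eta r_i/2)$. Thus

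$$|\mathcal G(2r_{i+1})|\le(1-c)\,|\mathcal G(2r_i)|,$$

where $c$ depends only on $\eta$ and $d$. It follows that $|\mathcal G|\le(1-c)^{N-1}$.

By Lemma 4, $RQ$ is $L$-dense at all the $z_i$ with probability tending to one. The score of a cluster is at most the largest fraction of its points in one training cell. So (10) gives $\mathrm{ps}(k)\le\min_is(A_i,RQ)+o_p(1)$. Let $m\to\infty$ and then $N\to\infty$. $\square$

When $k$ is of order $m$, prediction strength is decided by clusters of two points.

**Proposition 2** *Let $j=m-k\ge1$.*

*(a) If $\liminf k/m>0$ and $j/m^{1/(d+1)}\to\infty$, then $\Pr(\mathrm{ps}(k)=0)\to1$.*

*(b) If $j/m^{1/(d+1)}\to0$, then $\Pr(\mathrm{ps}(k)=1)\to1$.*

**Proof:** Put $h=m^{-1/d}$ and $\delta=(j/m^2)^{1/d}\le h$. We use (2) with counting measure. The number of points outside singleton clusters is between $j+1$ and $2j$.

We first claim that if $j\to\infty$ and $\liminf k/m>0$, then with probability tending to one every point is within $K\delta$ of its centroid, for a constant $K\ge1$. By (2), it is enough to find a deletion costing $O(\delta^2)$. We may assume that $j/m$ converges.

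If the limit is positive, then $\delta$ is of order $h$, and two clusters of size at most $2m/k$ have centroids within $Ch$. If the limit is zero, count the grid cubes of side $K'\delta$ inside the balls that hold exactly two points. The mean count is at least $cK'^dj$. The joint probability for two cubes is at most $1+o(1)$ times the product of their probabilities. For large $K'$, Chebyshev's inequality makes the count exceed $2j$, so some cube holds two singletons. This proves the claim.

(a) Fix a small $\eta>0$. The expected number of test points with a neighbor closer than $\eta\delta$ is at most $C\eta^dj$. So with probability at least $1-C\eta^d$, some point of a nonsingleton cluster has no such neighbor. That cluster contains a point at distance at least $\eta\delta/2$ from its centroid. By (2), no two singletons are then within $u=\eta\delta/3$ of each other.

Call two test points a *split pair* if

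- they are within $u$ of each other;
- they lie in different training cells;
- no other test point is within $2K\delta$ of either.

On the events above, a split pair is a whole test cluster, and its score is zero. It remains to find one.

The expected volume of the part of the support farther than $Lh$ from all training points is at most $Ce^{-cL^d}$. For large $L$, the following therefore holds with probability at least $1-\eta$: apart from a set of volume at most a quarter of that of $B(0,1/2)$, every point of the first ball is within $(L+K)h$ of a training centroid. Condition on such a training sample.

For $u/2\le|w|\le u$, put $N=\lceil3(L+K)h/|w|\rceil$. At least half of the points $x\in B(0,1/2)$ lie in a different cell from $x+Nw$. Dividing this translation into $N$ steps shows that $x$ and $x+w$ lie in different cells for a set of $x\in B(0,3/4)$ of volume at least $cu/h$.

Hence two given test points satisfy the first two conditions with probability $p\ge cu^{d+1}/h$. The third condition then has probability bounded below, since $m\delta^d\le1$. The number $Z$ of split pairs thus satisfies

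$$EZ\ge cm^2p\ge cj(j/m)^{1/d}\to\infty,$$

with constants depending on $\eta$.

Two split pairs cannot share a point. Those whose $2K\delta$-neighborhoods are disjoint contribute at most $(1+o(1))(EZ)^2$ to $EZ(Z-1)$. The others contribute at most $Cm^4p\,\delta^{2d}\le C\,EZ$. So $\Pr(Z=0)\to0$ by Chebyshev's inequality. Now let $\eta\to0$.

(b) Choose $j'\ge j$ with $j'\to\infty$ and $j'=o(m^{1/(d+1)})$, and define $\delta$ using $j'$. The claim remains valid. A test cluster with score below 1 then contains points $x,y$ within $2K\delta$ of each other whose nearest training centroids differ.

Let $D_1(x)\le D_2(x)$ be the distances from $x$ to the two nearest training points. Both centroids are within $D_1(x)+5K\delta$ of $x$, and each has a point of its own cluster within $K\delta$. Hence $D_2(x)-D_1(x)\le6K\delta$.

For fixed $x$ in the support, this last event has probability at most

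$$Cm\delta\,E(D+6K\delta)^{d-1}\le C\delta/h,$$

where $D$ is the distance from $x$ to the nearest of $m-1$ training points. So the expected number of test pairs within $2K\delta$ for which it occurs is at most $Cm^2\delta^{d+1}/h=Cj'(j'/m)^{1/d}\to0$. $\square$

## 6 Bounds for a fixed number of clusters

We need three estimates for the terms in (5). The first is used for every pair $(d,k_0)$, the second for large $d$, and the third for large $k_0$.

**Lemma 6** *If $P$ and $Q$ are optimal sets with at least two points each, then $EY(P,RQ)+EY(Q,RP)\le5/3$.*

**Proof:** In a compact connected group, sets $U,U'$ of Haar probabilities $a\le b$ with $a+b\le1$ satisfy $\int(1_U*1_{U'})^2\le a^2b-a^3/3$. This is a case of Theorem 1.1 of Satomi (2022), which builds on an inequality of Tao.

Take two subsets of $S^{d-1}$ with masses $0<a\le b$. Let $f$ be the mean square mass of their intersection after one is randomly rotated. Lifting to $SO(d)$, and passing to complements when $a+b>1$, gives

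$$f\le a^2b-a^3/3+(a+b-1)_+^3/3 .$$

Put $u=a/b$. Since $(a+b-1)_+\le ab$,

$$\frac f{ab}\Big(\frac1a+\frac1b\Big)\le(1+u)\Big(1-\frac u3\Big)+\frac{(a+b)(a+b-1)_+}3\le\frac{4+1(a>\frac12)+1(b>\frac12)}3 . \tag{11}$$

A minimum is at most a weighted average, so the sum in the lemma is at most

$$\sum_{A,A'}E\,\mu(A\cap RA')^2\Big(\frac1{\mu(A)}+\frac1{\mu(A')}\Big).$$

By Cauchy–Schwarz, this is at most the average over radii of the same expression on the spheres about the origin. A convex cell covers more than half of such a sphere only if it has the origin in its interior. Each partition has at most one such cell, and its mass is at most $1/2$ by Lemmas 2 and 3. Summing (11) with weights $ab$ gives the bound $4/3+1/6+1/6$. $\square$

**Lemma 7** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, all optimal sets with $|P|\le|Q|$ and $|Q|\ge3$ satisfy $EY(P,RQ)\le1/2$.*

**Proof:** Suppose not, and take counterexamples with $d\to\infty$. Write $\ell=|Q|$ and $\ell'=|P|$. We may assume that $\ell$ is constant or tends to infinity.

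Draw $X$ from $\mu$, and $X'$ from $\mu$ conditioned on the $P$-cell of $X$. This pair is exchangeable, and for any set $U$,

$$\Pr((X,X')\in U)\le\ell'\sup_\xi\mu\{\xi':(\xi,\xi')\in U\}. \tag{12}$$

Put $x=R^{-1}X$ and $y=R^{-1}X'$, and let $q(x)$ be the point of $Q$ nearest to $x$. Then $EY(P,RQ)\le\Pr(q(x)=q(y))$.

Suppose first that $\ell$ is constant. Both norms tend to 1, and by (12) $\langle X,X'\rangle\to0$, in probability. Project $\sqrt d\,x$ and $\sqrt d\,y$ onto an $\ell$-dimensional subspace containing $Q$. The projections converge to independent standard normal vectors, uniformly over convex sets. Hence $\Pr(q(x)=q(y))=\sum b_j^2+o(1)$, where the $b_j$ are the cell masses of $Q$.

By Lemma 3, this sum can approach $1/2$ only if the ordered masses approach $(1/2,1/2,0,\dots,0)$. Lemma 2 would then give $G_\ell/g\le1+o(1)$, contrary to (6). So there are no such counterexamples with constant $\ell$.

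Now let $\ell\to\infty$. Put $h=\ell^{-1/d}$, $D(x)=\mathrm{dist}(x,Q)$ and $\Delta(x)=|x|^2-D(x)^2$. If $c_*$ is a point of $Q$ of least norm, then $\sum b_j|c_j-c_*|^2\le2G_\ell\le4g\sqrt\ell$. So some deletion costs $o(1/d)$.

Apply (2) with $z$ uniform on the sphere of radius $d^{-1/2}$. This gives

$$E\big(2d\langle x,z\rangle-1-d\Delta(x)\big)_+\to0 .$$

Given $x$, the variable $d\langle x,z\rangle/|x|$ has a law that does not depend on $x$ and tends to the standard normal. Therefore $d\Delta(x)\to\infty$ in probability.

Let $\alpha$ be the angle between $x$ and $q(x)$. When $\Delta(x)>0$, this angle is acute and $\sin\alpha\le D(x)/|x|$. By (3), $D(x)=O_p(h)$. Thus, in probability,

$$\sqrt d\,h\cot\alpha\ge\frac{h}{D(x)}\sqrt{d\Delta(x)}\to\infty . \tag{13}$$

Let $\theta$ be the angle between $x$ and $y$, and put $h'=\ell'^{-1/d}\ge h$. Since $E|X-X'|^2=2V_{\ell'}$, we have $\Pr(|X-X'|>dh')\le18/d^2$. A cone of half-angle $t\le\pi/2$ has mass at most $t^{d-1}$, and the radial density of $\mu$ is at most $d$. So (12) gives

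$$\Pr(\theta\le h'/2)\le18/d^2+\ell'(h'/2)^{d-1}\,2d^2h'\to0 . \tag{14}$$

If $q(x)=q(y)$, one of $x/|x|$ and $y/|y|$ has at least as large an inner product with this point as the other. Given $x$ and $\theta$, the direction of the component of $y$ orthogonal to $x$ is uniform. By exchangeability,

$$\Pr(q(x)=q(y))\le2\Pr\big(\zeta\ge\tan(\theta/2)\cot\alpha\big)+o(1),$$

where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. As $\zeta=O_p(d^{-1/2})$, the right side tends to zero by (13) and (14). This is again a contradiction. $\square$

**Lemma 8** *For each $d\ge2$ and $K\ge1$ there is $c>0$ with the following property. If $P,Q$ are optimal sets with $|Q|\ge2$ and $1/K\le|P|/|Q|\le K$, then some cell $A$ of $P$ satisfies*

$$\Pr\big(s(A,RQ)\le\tfrac12+t\big)\ge ct\qquad(0<t\le\tfrac12).$$

**Proof:** Suppose first that $|Q|$ is large. Put $h=|Q|^{-1/d}$, and let $A$ contain a fixed point of norm $1/2$. Every rotation of $Q$ is optimal. So Lemmas 4 and 5, with constants adjusted for $K$, place a rotation with $s\le1/d$ within $Ch$ of every rotation. Moreover, $s$ is $(C/h)$-Lipschitz.

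For $d=2$, this gives an arc of length $cth$ on which $s\le1/2+t$ inside every arc of length $Ch$. For $d\ge3$, it gives a ball of radius $ch$ on which $s\le1/2$ inside every ball of radius $Ch$. The claim follows by packing such arcs or balls.

Now suppose that $|Q|$, and hence $|P|$, is bounded. By compactness, the masses of the cells of $P$ are bounded below. So the functions $u_{A'}(R)=\mu(A\cap RA')/\mu(A)$ are uniformly Lipschitz. We choose $A$ so that

$$\Pr(u_{A'}\le1/2)\ge\eta\quad\text{for every cell }A'\text{ of }Q, \tag{15}$$

with a constant $\eta>0$.

If $A'$ lies in a halfspace bounded by a hyperplane through the origin, this probability is at least $1/2$ for any $A$, by symmetry. There is at most one other cell $A_0'$. If it exists, then $|Q|\ge3$, and Lemma 3 and compactness give $\mu(A_0')\le1/2-\eta$. Since $\sum_AE\mu(A\cap RA_0')=\mu(A_0')$, some $A$ has $Eu_{A_0'}\le1/2-\eta$. Markov's inequality gives (15).

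Put $f_{A'}=\min\{(u_{A'}-1/2)_+/t,\,1\}$. The $L^1$ Poincaré inequality on the compact connected manifold $SO(d)$ states that $E|f-Ef|\le C\,E|\nabla f|$. With (15), it gives $Ef_{A'}\le C\,E|\nabla f_{A'}|$.

On the open set where $s>1/2+t$, one of these functions equals 1 and the others vanish. Summing over $A'$, the probability $p$ in the lemma satisfies $1-p\le Cp/t$. $\square$

## 7 Sharp asymptotics of prediction strength

We can now combine the three ranges of $k$. Let $M$ depend on $m$, with $k_0<M<m$. Recall $\gamma$ from (1), and put

$$S_m=\max_{k_0<k\le M}E\,\mathrm{ps}(k).$$

**Theorem 1** *For all $d\ge2$ and $k_0\ge1$, $\Pr(\mathrm{ps}(k_0)=1)\to1$. Moreover, there is an absolute constant $N_0$ such that the following hold.*

*(a) If $\max(d,k_0)\ge N_0$ and $(m-M)/m^{1/(d+1)}\to\infty$, then*

$$S_m\to\gamma=\frac12+\frac{\psi'(d/2)}{\pi^2k_0}.$$

*(b) For every $(d,k_0)$, $S_m\to\gamma$ if $M\le2k_0$, and $\limsup S_m\le5/6$ if $(m-M)/m^{1/(d+1)}\to\infty$.*

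*(c) For every $(d,k_0)$, if $(m-M)/m^{1/(d+1)}\to0$, then $\Pr(\mathrm{ps}(M)=1)\to1$.*

**Proof:** The first assertion follows from Lemma 1, and (c) is Proposition 2(b).

Let $k=k_0+j$ with $1\le j\le k_0$. By Lemma 2, an optimal configuration halves $j$ balls and leaves the others whole. Every term in (5) is then at least $1/2$. If the two configurations halve different sets of balls, some ball is halved only by the training centroids, and the minimum equals $1/2$.

The two sets agree with probability $1/\binom{k_0}j$. In that case, as in Tibshirani et al. (2001), a halved ball contributes $(\theta/\pi)^2+(1-\theta/\pi)^2$, where $\theta$ is the angle between the two normals. Hence

$$E\,\mathrm{ps}(k_0+j)\to\frac12+\frac2{\pi^2}\binom{k_0}j^{-1}E\min_{i\le j}Z_i^2, \tag{16}$$

where the $Z_i$ are independent, with density proportional to $\cos^{d-2}t$ on $[0,\pi/2]$.

Let $v_d=EZ_1^2$. Integrating the identity $(\cos^dt)''=d(d-1)\cos^{d-2}t-d^2\cos^dt$ against $1$ and against $t^2$ gives $v_d-v_{d+2}=2/d^2$. Since $v_d\to0$, we get $v_d=2\sum_{i\ge0}(d+2i)^{-2}$. So the limit (16) equals $\gamma$ for $j=1$, and is at most $\gamma$ for $j<k_0$.

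For $j=k_0$, let $z(u)$ be the quantile function of $Z_1$. It is convex and $z(0)=0$, so $z(u)/u$ is nondecreasing. Chebyshev's inequality for oppositely ordered functions, under the density $3u^2$, gives

$$E\min_{i\le k_0}Z_i^2=\int_0^1z(u)^2k_0(1-u)^{k_0-1}du\le\frac{6v_d}{(k_0+1)(k_0+2)}\le\frac{v_d}{k_0}.$$

This proves the first part of (b). It also shows that $\liminf S_m\ge\gamma$ always.

For the remaining upper bounds, let $k=k_m$ attain $S_m$. Along a subsequence, either $k$ is constant, or $k\to\infty$ with $k/m\to0$, or $k/m$ has a positive limit. In the last two cases, Propositions 1 and 2(a) give $\limsup E\,\mathrm{ps}(k)\le1/d<\gamma$. So it remains to bound (5) for fixed $k>2k_0$. We condition on the two configurations.

*The bound $5/6$.* Since the configurations are exchangeable, we may average over their two orders. If some ball is divided by both, Lemma 6 bounds this average by $5/6$. Otherwise, in each order some ball is divided only by the training centroids. There $Y$ is the sum of the squared cell masses, which is at most $1/2$ by Lemmas 2 and 3.

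*The case $d\ge d_0$.* If $|P_i|=|Q_i|$ for all $i$, then some common size is at least 3. Otherwise $|P_i|<|Q_i|$ for some $i$. Thus either Lemma 7 applies to some ball, or some ball has $|P_i|=1$ and $|Q_i|=2$, so that $Y=1/2$. The limit in (5) is at most $1/2<\gamma$.

*The case of fixed $d$ and large $k_0$.* Two sizes $\ell_1\ge\ell_2$ in an optimal configuration satisfy $V_{\ell_2}\le2V_{\lfloor(\ell_1+\ell_2)/2\rfloor}$. By (3), $\ell_1\le K\ell_2$ with $K=K(d)$. So all sizes in both configurations are within a factor $K$ of $k/k_0$.

At least $k_0/K$ of the $Q_i$ have two or more points. Indeed, if one of them has a single point, then all have at most $K$, while $k>2k_0$. Apply Lemma 8 to these balls, with $K^2$ in place of $K$. By (4) and the independence of the rotations, the limit in (5) is at most

$$\frac12+\int_0^{1/2}4t(1-ct)^{k_0/K}dt\le\frac12+\frac{4K^2}{c^2k_0^2}.$$

Here $c$ and $K$ depend only on $d$, so this is less than $\gamma$ once $k_0\ge K_0(d)$.

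Taking $N_0$ to be the largest of $d_0$ and the numbers $K_0(d)$ with $d<d_0$ proves (a). $\square$

We do not know whether (a) holds for every pair $(d,k_0)$.

To obtain statements in probability, divide $n$ observations into $r=\lceil(\log n)^2\rceil$ disjoint pairs of samples, each sample now of size $m=\lfloor n/(2r)\rfloor$. Let $\overline{\mathrm{ps}}(k)$ be the average prediction strength over these pairs. Let $\hat k$ be the largest $k\le M$ with $\overline{\mathrm{ps}}(k)\ge t$.

**Corollary 1** *Suppose that $(m-M)/m^{1/(d+1)}\to\infty$. For every $(d,k_0)$, the estimate $\hat k$ is consistent if $5/6<t<1$. If $\max(d,k_0)\ge N_0$, then*

$$\max_{k_0<k\le M}\overline{\mathrm{ps}}(k)=\gamma+o_p(1).$$

*In that case $\hat k$ is consistent for $\gamma<t<1$, while $\Pr(\hat k>k_0)\to1$ for $t<\gamma$.*

**Proof:** By Hoeffding's inequality,

$$\Pr\Big(\max_{k\le M}|\overline{\mathrm{ps}}(k)-E\,\mathrm{ps}(k)|>\varepsilon\Big)\le2Me^{-2r\varepsilon^2}\to0 .$$

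Now apply Theorem 1. $\square$

The independence of the pairs matters. A single dataset can favor one direction strongly enough that both halves of most splits select it.

**Proposition 3** *Average $\mathrm{ps}(k_0+1)$ over any number of random equal splits of the same $n$ observations. For every $(d,k_0)$ and every $t<1$, the probability that this average exceeds $t$ stays bounded away from zero as $n\to\infty$.*

**Proof:** Center the first ball at the origin. Let $u(x)=x_1^2-|x|^2/d$ on this ball, and $u=0$ elsewhere. Let $F_n$ have density $1+\lambda u/\sqrt n$ with respect to $F$. The likelihood ratio of $n$ observations has second moment at most $e^{\lambda^2}$. So for every event $U$,

$$\Pr\nolimits_{F_n}(U)^2\le e^{\lambda^2}\Pr\nolimits_F(U). \tag{17}$$

In particular, the approximations of Section 3 that hold in probability remain valid under $F_n$.

Put $H(Q)=\int\mathrm{dist}(x,Q)^2u\,dF$. On optimal configurations with $k_0+1$ points, $H$ vanishes unless the first ball is halved. If that ball is halved with unit normal $v$, then $H=-\kappa(v_1^2-1/d)$. Here $\kappa>0$, because $\int|x_1|^3d\mu>\int|x_1|x_2^2\,d\mu$. So $H$ has a unique minimizer $Q^*$ among the optimal configurations.

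Let $\hat Q$ be the best pure solution for one half of the data. Its empirical cost is at most that of $Q^*$, and its $F$-cost is at least that of $Q^*$. Hence $\lambda(H(\hat Q)-H(Q^*))$ is at most $2\sqrt n$ times the largest difference between the empirical cost and the $F_n$-cost. This bound has expectation at most a constant independent of $\lambda$, since the loss is Lipschitz in a bounded finite-dimensional parameter (van der Vaart 1998, Example 19.7 and Corollary 19.35).

Let $n\to\infty$ and then $\lambda\to\infty$. The centroids of both halves converge to $Q^*$ in probability, so the expected prediction strength under $F_n$ tends to 1. For a large fixed $\lambda$, the average over splits therefore exceeds $t$ with $F_n$-probability at least $1/2$ for all large $n$. By (17), its $F$-probability is at least $e^{-\lambda^2}/4$. $\square$
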